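\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SRG}{\mathbf{SRG}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Sec}{\mathbf{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RH}{\mathcal{RH}_\infty^{n\times n}}
\newcommand{\ct}{^{\mathsf{H}}}
\DeclareMathOperator{\fil}{fill}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf Filling the Holes: Exact Robust Stability Conditions for Uncertainty Induced by Symmetric SRG Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

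\begin{abstract}
This paper gives necessary and sufficient conditions for the robust stability of a stable multivariable linear system against stable real rational uncertainties whose frequencywise scaled relative graphs (SRGs) lie in prescribed regions. The regions are assumed to be connected, mirror symmetric about a continuously varying axis, and open jointly with the frequency, and to admit at least one uncertainty. They need not be convex, star-shaped, or simply connected. We show that robust stability holds if and only if the inverse SRG of the system avoids the regions with their holes filled, and one test loop is stable in each of certain classes determined at zero and infinite frequency. If the axis is real at these two frequencies, a single test loop suffices. A parallel result holds without a prescribed axis, under a further connectivity assumption. We then examine the conjecture of Zhang, Zhao, Braun, and Chen that their sufficient conditions for closed cones, sectors, and star-shaped regions are necessary. It is false as stated, and we prove corrected versions. For frequency-independent data with opening angle in $(0,2\pi)$, these characterise robust stability for every cone and uniform robust stability for every sector.
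\end{abstract}

\section{INTRODUCTION}
A robust stability test may reject a feedback loop for two reasons: an admissible perturbation destabilises the loop, or the test is conservative. A converse theorem rules out the second reason. For gain-bounded uncertainty the converse is classical \cite[Thm.~9.1]{ZDG}. Converses are harder to obtain once phase information enters the description \cite{TBL,LZQ,Ringh}, since a stable system cannot take unrelated values at different frequencies.

The scaled relative graph (SRG) \cite{RHY,CFS,Pates} displays gain and angle in one planar set. For linear time-invariant systems it can be drawn frequency by frequency \cite{CCS}. Its $\theta$-variant, a projection of the Davis-Wielandt (DW) shell, also distinguishes lead from lag \cite{Phantom}. A region in the plane therefore describes an uncertainty set, consisting of all systems whose $\theta$-SRGs stay in the region.

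Zhang, Zhao, Braun, and Chen \cite{ZZBC} studied these sets. For \emph{matrices}, they proved that separation of the inverse $\theta$-SRG from a symmetric region is necessary and sufficient for robust nonsingularity. For \emph{systems}, they proved that separation from the star hull of the region is sufficient for robust stability \cite[Thm.~3]{ZZBC}. They conjectured that this is also necessary for cones and sectors and, under mild assumptions at zero and infinite frequency, for all star-shaped regions \cite[Rem.~6]{ZZBC}. The closest later work known to us is that of Yang, Chen, and Qiu \cite{YCQ}. They obtain exact conditions for cyclic interconnections under certain gain and phase bounds that are symmetric about the real axis, and they describe the underlying interpolation problem for $\theta$-SRGs as largely open.

Two obstacles separate the matrix problem from the system problem. A matrix that makes the return difference singular must be realised by a stable real rational system that respects the regions at \emph{all} frequencies. Conversely, if the region is not star-shaped, encirclements cannot be excluded by scaling the uncertainty to zero. We address both obstacles for a loop with one full uncertainty block. The contributions are as follows:
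\begin{enumerate}
\item For symmetric connected regions that are open jointly with the frequency and admit at least one uncertainty, we give a necessary and sufficient condition for robust stability (Thm.~\ref{thm:theta}). The star hull is replaced by the region with its holes filled, together with a stability test on representative loops. Under a further connectivity assumption, the same is done for asymmetric regions without prior information on $\theta$ (Thm.~\ref{thm:general}).
\item For these regions, we solve the interpolation problem at every finite nonzero frequency (Lem.~\ref{lem:conn} and Prop.~\ref{prop:interp}). We also show that, under SRG separation, the spectra of the two components determine the number of unstable closed-loop poles (Prop.~\ref{prop:count}).
\item We disprove the conjecture for cones, for sectors, and for frequency-dependent star-shaped regions. We prove corrected versions in Thms.~\ref{thm:star}--\ref{thm:const}, including an exact criterion for every closed frequency-independent cone with opening angle in $(0,2\pi)$.
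\end{enumerate}

\emph{Outline}. Sec.~\ref{sec:problem} formulates the problem and Sec.~\ref{sec:tools} develops the tools. Sec.~\ref{sec:main} contains the main theorems, and Sec.~\ref{sec:closed} treats the conjecture. The longer proofs are in the Appendix.

\subsection{Notation}
We write $\ii$ for the imaginary unit, $A\ct$ for the conjugate transpose, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean and spectral norms. A bar always denotes complex conjugation. The closed disc with centre $c$ and radius $r$ is $\mathbf D_r(c)$, and $\mathbb T$ is the unit circle. The set of stable proper real rational $n\times n$ matrices is $\RH$, with $n\geqslant1$ arbitrary. Frequencies range over the compact interval $[0,\infty]$.

Following \cite{ZZBC}, $z_\theta:=e^{2\ii\theta}\bar z$ is the mirror image of $z$ in the $\theta$-axis $e^{\ii\theta}\RR$. The $\theta$-symmetric part of $\X\subseteq\CC$ is $\X^{\inf}_\theta:=\{z\in\X:z_\theta\in\X\}$, and $\X$ is $\theta$-symmetric if $\X^{\inf}_\theta=\X$. The star hull of $\X$ is $\cup_{\tau\in[0,1]}\tau\X$.

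A \emph{domain} is a nonempty connected open subset of $\CC$. For a domain $\X$, we obtain $\fil\X$ by removing from the Riemann sphere that component of the complement of $\X$ which contains $\infty$. We use two standard facts of plane topology \cite{Newman}: $\fil\X$ is a simply connected domain, and each point of $(\fil\X)\setminus\X$ is enclosed by a simple closed polygon in $\X$.

\section{PROBLEM FORMULATION}\label{sec:problem}
\subsection{Scaled Relative Graphs}
Given $\theta\in\RR$ and $u,v\in\CC^n$ with $u\ne0$, put
\begin{gather*}
x=\frac{\re(e^{-\ii\theta}u\ct v)}{\|u\|^2},\qquad \nu=\frac{\|v\|^2}{\|u\|^2},\\
\zeta^\pm_\theta(u,v):=e^{\ii\theta}\big(x\pm\ii\sqrt{\nu-x^2}\big).
\end{gather*}
We call $(x,\nu)$ the \emph{DW coordinates} of the two points $\zeta_\theta^\pm$. For $M,G\in\CC^{n\times n}$, define
\begin{align*}
\SRG_\theta(M)&:=\{\zeta^\pm_\theta(u,Mu):u\ne0\},\\
\SRG^{-1}_\theta(-G)&:=\{\zeta^\pm_\theta(-Gv,v):Gv\ne0\}.
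\end{align*}
Both sets are $\theta$-symmetric, and the second never contains $0$. The substitution $(G,M)\mapsto(e^{\ii\theta}G,e^{-\ii\theta}M)$ reduces statements about matrices to the case $\theta=0$.

The set $\SRG_\theta(M)$ is compact, contains the spectrum of $M$, and has largest modulus $\|M\|$. It is invariant under unitary similarity, positively homogeneous in $M$, and Hausdorff continuous in $(\theta,M)$. For normal $M$, its DW coordinates form the convex hull of those of the eigenvalues. Finally, $(I+GM)u=0$ means $(u,Mu)=(-Gv,v)$ with $v=Mu$. Hence
\begin{multline}\label{eq:basic}
\SRG^{-1}_\theta(-G)\cap\SRG_\theta(M)=\emptyset\\
\Longrightarrow\ \det(I+GM)\ne0.
\end{multline}

\subsection{Region-Induced Uncertainties}
A region $\X$ induces the matrix sets
\[
\K_\theta(\X):=\{M:\SRG_\theta(M)\subseteq\X\},\quad
\K(\X):=\bigcup_{\vartheta\in\RR}\K_\vartheta(\X).
\]
For frequency-dependent $\X$ and $\theta$, the two uncertainty sets of \cite{ZZBC} are
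\begin{align*}
\mathcal X_\theta&:=\{\Delta\in\RH:\Delta(\ii\omega)\in\K_{\theta(\omega)}(\X(\omega))\ \forall\,\omega\},\\
\mathcal X&:=\{\Delta\in\RH:\Delta(\ii\omega)\in\K(\X(\omega))\ \forall\,\omega\}.
\end{align*}

\begin{defn}[Domain Family]
The \emph{total set} of a family $\X(\cdot)$ is $\{(\omega,z):z\in\X(\omega)\}$. We call $\X(\cdot)$ a \emph{domain family} if each $\X(\omega)$ is a domain and the total set is open in $[0,\infty]\times\CC$. It is \emph{$\theta$-symmetric} if $\theta:[0,\infty]\to\RR$ is continuous and each $\X(\omega)$ is $\theta(\omega)$-symmetric.
\end{defn}

Any frequency-independent domain is a domain family. By continuity of the SRG, the matrix families $\K(\X(\omega))$ and, for continuous $\theta$, $\K_{\theta(\omega)}(\X(\omega))$ also have open total sets.

\subsection{Robust Stability Problem}
Fix $G\in\RH$. The negative feedback loop of $G$ and $\Delta\in\RH$ is \emph{stable} if $(I+G\Delta)^{-1}\in\RH$. Equivalently, $\det(I+G\Delta)$ has no zero in the closed right half-plane or at infinity.

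\begin{defn}[Robust Stability]
We say that $G$ is \emph{robustly stable} (RS) with respect to $\varXi\subseteq\RH$ if the loop is stable for all $\Delta\in\varXi$. It is \emph{uniformly RS} if, in addition, $\sup_{\Delta\in\varXi}\|(I+G\Delta)^{-1}\|_{\mathcal H_\infty}<\infty$.
\end{defn}

Uniform stability is also used in the converse theorems of \cite{KK}. By the argument principle, the loop is stable whenever
\begin{equation}\label{eq:scale}
\det(I+\tau G(\ii\omega)\Delta(\ii\omega))\ne0\quad\forall\,\omega,\ \forall\,\tau\in[0,1].
\end{equation}
Our question is: \emph{exactly which $G$ are RS with respect to $\mathcal X_\theta$ and $\mathcal X$?}

\section{FROM MATRICES TO SYSTEMS}\label{sec:tools}
\subsection{The Matrix Uncertainty Sets}
For $z\in\CC$ and an orthogonal projection $P$, let
\[
M_\theta(z,P):=zP+z_\theta(I-P).
\]
The $\theta$-SRG of this normal matrix is $\{z,z_\theta\}$. The next lemma is an explicit form of the necessity part of \cite[Thm.~1]{ZZBC}.

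\begin{lemma}[Singularising Matrix]\label{lem:sing}
Let $G\in\CC^{n\times n}$ and $z\in\SRG^{-1}_\theta(-G)$. Then $I+GM_\theta(z,P)$ is singular for some orthogonal projection $P$.
\end{lemma}
\begin{proof}
Let $\theta=0$, and let $z=x+\ii y$ arise from $(u,v)$ with $u=-Gv$ and $\|u\|=1$. Then $\|v-xu\|=|y|$. If $y=0$, take $P=I$. Otherwise $w=(v-xu)/(\ii y)$ is a unit vector and $u\ct w$ is real. Thus $Su=w$, where $S$ is the identity or a Householder reflection. Take $P=(I+S)/2$. In both cases $M_0(z,P)u=v$.
\end{proof}

Together with \eqref{eq:basic}, the lemma shows for any region $\X$ that
\begin{multline}\label{eq:mrn}
\det(I+GM)\ne0\ \ \forall\,M\in\K_\theta(\X)\\
\Longleftrightarrow\ \SRG_\theta^{-1}(-G)\cap\X^{\inf}_\theta=\emptyset.
\end{multline}
The sets $\K_\theta(\X)$ and $\K(\X)$ are nonconvex in general. For interpolation we only need them to be connected.

\begin{defn}[Gain-Linked Domain]
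A domain $\X$ is \emph{gain-linked} if $\{(z,w)\in\X\times\X:|z|=|w|\}$ is connected.
\end{defn}

A domain is gain-linked if its nonempty intersections with circles centred at $0$ are connected. It is also gain-linked if $\tau\X\subseteq\X$ for all $\tau\in(0,1]$. In the latter case, join $z$ to $w$ by a path in $\X$ and project the path radially onto the circle whose radius is its least modulus. This connects $(z,w)$ to the diagonal. Neither case requires symmetry.

\begin{lemma}[Connectedness]\label{lem:conn}
If the domain $\X$ is $\theta$-symmetric, then $\K_\theta(\X)$ is connected. If it is gain-linked, then $\K(\X)$ is connected.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:conn}.\end{proof}

\subsection{Interpolation}
For a fixed connected open target set and functions that need not be rational or real, boundary interpolation goes back to Globevnik \cite{Glob}. We need a real rational version with a moving target.

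\begin{prop}[Interpolation]\label{prop:interp}
Let $0<\omega_0<\infty$ be an interior point of a closed interval $J\subseteq[0,\infty]$. Let $\K_\omega$, $\omega\in J$, be connected matrix sets whose total set is open in $J\times\CC^{n\times n}$. Suppose that $\Delta_0\in\RH$ satisfies $\Delta_0(\ii\omega)\in\K_\omega$ on $J$. Then, for every $M\in\K_{\omega_0}$ and $\eta>0$, there is $\Delta\in\RH$ with $\Delta(\ii\omega_0)=M$, with $\Delta(\ii\omega)\in\K_\omega$ on $J$, and with
\[
\|\Delta(\ii\omega)-\Delta_0(\ii\omega)\|\leqslant\frac{\eta\,\omega}{1+\omega^2}\quad\text{for }\omega\in[0,\infty)\setminus J.
\]
\end{prop}
\begin{proof}See Appendix~\ref{pf:interp}.\end{proof}

Take $J=[0,\infty]$ and apply Lem.~\ref{lem:conn}. For a $\theta$-symmetric domain family with $\mathcal X_\theta\ne\emptyset$, it follows that \emph{every} matrix admissible at $\omega_0$ is the value there of a member of $\mathcal X_\theta$. The same holds for a nonempty $\mathcal X$ when the domains are gain-linked.

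\subsection{Counting Unstable Poles}
In general the eigenvalues of $G$ and $\Delta$ say little about those of $G\Delta$, whereas they determine those of $G\otimes\Delta$. SRG separation links the two products.

\begin{prop}[Pole Count]\label{prop:count}
Let $G,\Delta\in\RH$. Suppose that for each $\omega\in[0,\infty]$ there is $\vartheta\in\RR$ with
\[
\SRG^{-1}_\vartheta(-G(\ii\omega))\cap\SRG_\vartheta(\Delta(\ii\omega))=\emptyset.
\]
Then $\det(I+G\Delta)$ and $\det(I+G\otimes\Delta)$ have no zeros on $\ii\RR\cup\{\infty\}$. In the open right half-plane, the second has exactly $n$ times as many zeros as the first, counted with multiplicity.
\end{prop}
\begin{proof}See Appendix~\ref{pf:count}.\end{proof}

Separation is required for $\Delta$ alone, with no scaling parameter $\tau$, and $\vartheta$ need not depend continuously on $\omega$.

\section{SYSTEM ROBUST STABILITY}\label{sec:main}
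Let $\X(\cdot)$ be a domain family. At $\omega\in\{0,\infty\}$, an uncertainty $\Delta$ takes a real value. Its eigenvalues therefore lie in
\[
\mathbf W_\omega:=\{z:\ z,\bar z\in\fil\X(\omega)\}.
\]

\begin{defn}[End Class]
Two uncertainties belong to the same \emph{end class} if, both at $\omega=0$ and at $\omega=\infty$, they have the same number of eigenvalues in each component of $\mathbf W_\omega$, counted with multiplicity.
\end{defn}

There is only one end class if $\mathbf W_0$ and $\mathbf W_\infty$ are connected. This holds, for instance, if each of $\X(0)$ and $\X(\infty)$ is convex, star-shaped about $0$, or symmetric about the real axis.

\begin{theorem}[Exact Condition for $\theta$-Uncertainty]\label{thm:theta}
Let $\X(\cdot)$ be a $\theta$-symmetric domain family with $\mathcal X_\theta\ne\emptyset$. Then $G\in\RH$ is RS with respect to $\mathcal X_\theta$ if and only if both of the following hold:
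\begin{enumerate}
\item for each $\omega\in[0,\infty]$,
\begin{equation}\label{eq:main}
\SRG^{-1}_{\theta(\omega)}(-G(\ii\omega))\cap\fil\X(\omega)=\emptyset;
\end{equation}
\item each end class of $\mathcal X_\theta$ contains an uncertainty for which the loop is stable.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact Condition for General Uncertainty]\label{thm:general}
Let $\X(\cdot)$ be a domain family with each $\X(\omega)$ gain-linked and $\mathcal X\ne\emptyset$. Then $G\in\RH$ is RS with respect to $\mathcal X$ if and only if all of the following hold:
\begin{enumerate}
\item $\SRG^{-1}_\vartheta(-G(\ii\omega))\cap\X(\omega)^{\inf}_\vartheta=\emptyset$ for all $\omega\in[0,\infty]$ and $\vartheta\in\RR$;
\item $\det(I+zG(\ii\omega))\ne0$ for all $\omega\in[0,\infty]$ and $z\in\fil\X(\omega)$;
\item each end class of $\mathcal X$ contains an uncertainty for which the loop is stable.
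\end{enumerate}
\end{theorem}
\begin{proof}Both theorems are proved in Appendix~\ref{pf:main}.\end{proof}

If $\theta(\omega)\in\pi\mathbb Z$ at an end frequency, then $\mathbf W_\omega=\fil\X(\omega)$ is connected. This gives the simplest form of Thm.~\ref{thm:theta}.

\begin{corol}[One Test Loop]\label{cor:one}
In Thm.~\ref{thm:theta}, suppose that $\theta(0),\theta(\infty)\in\pi\mathbb Z$, and fix any $\Delta_0\in\mathcal X_\theta$. Then $G$ is RS if and only if \eqref{eq:main} holds for all $\omega$ and the loop with $\Delta_0$ is stable. If also $0\in\X(\omega)$ for all $\omega$, then \eqref{eq:main} alone is necessary and sufficient.
\end{corol}

\begin{remark}
The set $\fil\X$ is contained in the star hull used in \cite[Thm.~3]{ZZBC}, and Thm.~\ref{thm:general} also dispenses with the circular hull used in \cite[Thm.~4]{ZZBC}. Those sufficient conditions, on the other hand, concern closed regions and need no regularity in $\omega$. Adjoining encircled points to the SRG of a given scalar system is an idea of \cite{KTD}. Here the filling acts on the uncertainty region, and it is shown to be unavoidable.
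\end{remark}

\begin{example}
Let $G=-2I$, so that $\SRG_\theta^{-1}(-G)$ consists of $1/2$ and its mirror image. Let $\mathbf A=\{z:1<|z|<3\}$. The loop is stable for $\Delta_a=2I$. It has a pole at $5/3$ for $\Delta_b=2\frac{s-1}{s+1}I$, whose frequency response runs along the upper half of the circle $|z|=2$.

\emph{The star hull is conservative}. Let $\theta=0$ and let $\X$ be $\mathbf A$ slit along the negative real axis. By Corol.~\ref{cor:one}, $G$ is RS, although $1/2$ is interior to the star hull.

\emph{Holes matter}. Let $\theta=0$ and $\X=\mathbf A$. The inverse SRG avoids $\X$, but $\Delta_b$ is now admissible.

\emph{End classes matter}. Let $\theta=\pi/2$ and let $\X$ be $\mathbf A$ slit along the negative imaginary axis. Then \eqref{eq:main} holds. Both $\Delta_a$ and $\Delta_b$ are admissible, and they lie in different end classes.
\end{example}

\section{CLOSED REGIONS AND THE NECESSITY CONJECTURE}\label{sec:closed}
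For closed, star-shaped, $\theta(\omega)$-symmetric regions $\mathbf Y(\omega)$, the condition conjectured in \cite{ZZBC} to be necessary is that
\begin{equation}\label{eq:conj}
\SRG^{-1}_{\theta(\omega)}(-G(\ii\omega))\cap\mathbf Y(\omega)=\emptyset
\end{equation}
for all $\omega\in[0,\infty]$.

\subsection{Star-Shaped Regions}
\begin{theorem}[Uniform Robust Stability]\label{thm:star}
Let $\X(\cdot)$ be a uniformly bounded $\theta$-symmetric domain family with $\mathcal X_\theta\ne\emptyset$ and $\tau\X(\omega)\subseteq\X(\omega)$ for all $\omega$ and $\tau\in(0,1]$. Let $\mathbf Y(\cdot)$ be the family whose total set is the closure of that of $\X(\cdot)$, and let $\mathcal Y_\theta$ be its $\theta$-uncertainty set. Then $G$ is uniformly RS with respect to $\mathcal Y_\theta$ if and only if \eqref{eq:conj} holds for all $\omega\in[0,\infty]$.
\end{theorem}
\begin{proof}
The total set of $\K_{\theta(\omega)}(\mathbf Y(\omega))$ is compact and invariant under $M\mapsto\tau M$, $\tau\in[0,1]$. If \eqref{eq:conj} holds, then by \eqref{eq:basic} the matrix $I+G(\ii\omega)M$ has a bounded inverse on this set. Uniform RS follows from \eqref{eq:scale}.

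Conversely, let $z$ lie in the intersection at $\omega_*$, and take $P$ from Lem.~\ref{lem:sing}. Choose $(\omega_k,z_k)\to(\omega_*,z)$ with $z_k\in\X(\omega_k)$. By openness we may take $0<\omega_k<\infty$. Prop.~\ref{prop:interp} gives $\Delta_k\in\mathcal X_\theta\subseteq\mathcal Y_\theta$ with $\Delta_k(\ii\omega_k)=M_{\theta(\omega_k)}(z_k,P)$. Then $I+G(\ii\omega_k)\Delta_k(\ii\omega_k)$ tends to a singular matrix, which excludes uniform RS.
\end{proof}

Uniformity cannot be dropped, even for a scalar system and a sector symmetric about the real axis.

\begin{example}[Corners]\label{ex:corner}
Let $n=1$, $\theta=0$, $\mathbf Y=\{z:|z|\leqslant1,\ \re z\geqslant0\}$, and $G(s)=\frac{4-s}{2(s+1)}$. Then $\re G(\ii\omega)\leqslant0$ exactly for $\omega\geqslant2$, and $|G(\ii\omega)|\geqslant1$ exactly for $\omega\leqslant2$. So \eqref{eq:conj} fails only at $\omega=2$, where $-1/G(2\ii)=-\ii$ is a corner of $\mathbf Y$.

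Suppose that $\Delta\in\mathcal Y_\theta$ has $\Delta(2\ii)=-\ii$. Being real, $\Delta$ is not constant. As $s\to2\ii$ from the right half-plane, the limiting directions of $\Delta(s)+\ii$ therefore fill an angle of at least $\pi$. But $\Delta$ maps the right half-plane into $\mathbf Y$ by the maximum principle, and the corner has angle $\pi/2$. So no such $\Delta$ exists, and $G$ is RS by \eqref{eq:scale}.
\end{example}

\subsection{Frequency-Dependent Cones and Sectors}
Let $\alpha,\beta:[0,\infty]\to\RR$ and $\gamma:[0,\infty]\to(0,\infty]$ be continuous, with $0<\beta-\alpha<2\pi$. Put $\theta=(\alpha+\beta)/2$ and
\[
\Sec^\circ(\omega):=\{re^{\ii\phi}:0<r<\gamma(\omega),\ \alpha(\omega)<\phi<\beta(\omega)\}.
\]
Let $\Sec(\omega)$ be its closure, and let $\mathcal S^\circ$ and $\mathcal S$ be the two $\theta$-uncertainty sets. Cones correspond to $\gamma\equiv\infty$. Define the integers
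\[
a:=\lfloor\beta(0)/\pi\rfloor,\quad b:=\lceil\alpha(\infty)/\pi\rceil,\quad \kappa:=a-b.
\]

\begin{theorem}[Index Test]\label{thm:index}
With the above data:
\begin{enumerate}
\item If $\kappa<0$, then $\mathcal S=\{0\}$, so every $G$ is uniformly RS with respect to $\mathcal S$.
\item Suppose that $\kappa\geqslant0$, $\alpha(0)<a\pi<\beta(0)$, and $\alpha(\infty)<b\pi<\beta(\infty)$. Then $G$ is RS with respect to $\mathcal S^\circ$ if and only if \eqref{eq:conj} holds on $[0,\infty]$ with $\Sec^\circ$ in place of $\mathbf Y$. If $\gamma$ is finite-valued, then $G$ is uniformly RS with respect to $\mathcal S$ if and only if \eqref{eq:conj} holds on $[0,\infty]$ with $\mathbf Y=\Sec$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:index}.\end{proof}

\begin{example}[Rotating Cones]
Take cones of opening $\pi/2$ around $\theta(\omega)=4\arctan\omega$. Both end cones contain the nonnegative real axis, which is the extra assumption suggested in \cite{ZZBC}. Since $\kappa=-2$, the system $G=-I$ is RS. Yet at $\omega=0$ its inverse SRG lies in the interior of the cone.
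\end{example}

\subsection{Frequency-Independent Cones and Sectors}
Now let $\alpha,\beta,\gamma$ be constant, as in \cite[Corol.~5]{ZZBC}. If $[\alpha,\beta]$ contains no multiple of $\pi$, then $\kappa<0$ and $\mathcal S=\{0\}$. The next theorem covers all other intervals, including the negative imaginary case $[-\pi,0]$.

\begin{theorem}[Conic and Sectorial Uncertainties]\label{thm:const}
Let $\alpha,\beta,\gamma$ be constant with $0<\beta-\alpha<2\pi$, let $[\alpha,\beta]$ contain a multiple of $\pi$, and take $\mathbf Y=\Sec$.
\begin{enumerate}
\item Let $\gamma=\infty$. Then $G$ is RS with respect to $\mathcal S$ if and only if \eqref{eq:conj} holds for $0<\omega<\infty$ and both $I+G(0)M$ and $I+G(\infty)M$ are nonsingular for every \emph{real} $M\in\K_\theta(\Sec)$.
\item Let $\gamma<\infty$. Then $G$ is uniformly RS with respect to $\mathcal S$ if and only if \eqref{eq:conj} holds on $[0,\infty]$. If $G$ is merely RS, then for $0<\omega<\infty$ the intersection in \eqref{eq:conj} contains at most the corners $\gamma e^{\ii\alpha}$ and $\gamma e^{\ii\beta}$.
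\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:const}.\end{proof}

Example~\ref{ex:corner} shows that contact at a corner does occur. The separate treatment of the end frequencies is needed too.

\begin{example}[End Frequencies]
Consider the cone with $[\alpha,\beta]=[-\pi/4,\pi/2]$, whose half-angle is $3\pi/8$. Let $R=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $\ell(s)=\frac{s+1}{s+2}$, and $G=R/\ell$, so that $-G^{-1}=\ell R$ is normal. For $0<\omega<\infty$, the phase $\psi$ of $\ell$ lies in $(0,\pi/8)$. The eigenvalues $\pm\ii\ell$ have equal moduli and make angles $3\pi/8+\psi$ and $5\pi/8-\psi$ with the direction $\theta$. Hence \eqref{eq:conj} holds.

At $\omega\in\{0,\infty\}$, \eqref{eq:conj} fails, but $\zeta^\pm_\theta(u,\ell Ru)\in\Sec$ only if $Ru=\ii u$. A real $M$ with $Mu=\ii\ell u$ also has the eigenvalue $-\ii\ell\notin\Sec$. Thus $G$ is RS by Thm.~\ref{thm:const}.
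\end{example}

\section{CONCLUSIONS}
We have characterised robust stability against nonempty uncertainty sets induced by symmetric, or gain-linked, families of SRG domains. Separation must hold from the filled domains, and one loop must be tested in each end class. For closed regions, the conjectured converse can fail at corners, at the end frequencies, and through a negative index, and Thms.~\ref{thm:star}--\ref{thm:const} give valid replacements.

Three cases are not decided here: disconnected regions, frequency-dependent sectors with $\kappa\geqslant0$ that violate the end conditions of Thm.~\ref{thm:index}, and nonuniform robust stability under those boundary contacts that Thm.~\ref{thm:const} does not cover.

\appendix
\subsection{Proof of Lemma~\ref{lem:conn}}\label{pf:conn}
We first show that any matrix $M$ can be joined to some $M_\theta(z,P)$ by a path along which the $\theta$-SRG stays inside $\SRG_\theta(M)$. Let $\theta=0$, and let $C(M)$ be the set of DW coordinates of $\SRG_0(M)$. It is compact, and it is convex by the Toeplitz-Hausdorff theorem (cf.~\cite{Pates}).

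The unitary group is connected, so we may assume that $M=(m_{jk})$ is upper triangular. Let $M(\lambda)$ be the upper triangular matrix with entries $\lambda^{k-j}m_{jk}$. It is a polynomial in $\lambda$, its spectrum is constant, and it is unitarily similar to $M$ when $|\lambda|=1$. For $c\in\RR$ and $|\lambda|\leqslant1$, the maximum principle gives
\begin{align*}
\|M(\lambda)-cI\|&\leqslant\|M-cI\|,\\
\|(M(\lambda)-cI)^{-1}\|&\leqslant\|(M-cI)^{-1}\|,
\end{align*}
the latter when $c$ is not an eigenvalue. For a unit vector $u$ we have $\|(M-cI)u\|^2=\nu-2cx+c^2$. So the range of $\nu-2cx+c^2$ on $C(M(\lambda))$ lies within its range on $C(M)$. This also holds when $c$ is an eigenvalue, since both minima are then $0$. A compact convex set is the intersection of the closed half-planes with nonvertical boundary that contain it. Hence $C(M(\lambda))\subseteq C(M)$.

Moving $\lambda$ from $1$ to $0$ leads to a diagonal matrix. Now move the DW coordinates of each diagonal entry along a segment to those of the first entry $z$, keeping each entry in its closed upper or lower half-plane. By convexity the coordinates stay in $C(M)$. The path ends at some $M_0(z,P)$, as required.

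If $\X$ is a $\theta$-symmetric domain, then it meets the $\theta$-axis. The connected set $\{M_\theta(z,P):z\in\X\}\subseteq\K_\theta(\X)$ therefore meets the connected set $\{zI:z\in\X\}\subseteq\K_\theta(\X)$. This proves the first claim.

If $\X$ is gain-linked, consider the matrices $zP+w(I-P)$ with $z,w\in\X$ and $|z|=|w|$. For fixed $P$ they form a connected set. This set lies in $\K(\X)$, because $w=z_\vartheta$ for some $\vartheta$, and it contains every $zI$ with $z\in\X$. This proves the second claim.

\subsection{Proof of Proposition~\ref{prop:interp}}\label{pf:interp}
The set $\K_{\omega_0}$ is open and connected. So there is a chain $\Delta_0(\ii\omega_0)=M_0,M_1,\dots,M_N=M$ such that the closed ball of radius $\|M_{j+1}-M_j\|$ about $M_j$ lies in $\K_{\omega_0}$. Applying the result $N$ times with tolerance $\eta/N$, we may assume $N=1$. Put $E=M_1-M_0$.

By Hermite interpolation in the variable $1/(s+1)$, choose $\Delta_1\in\RH$ with $\Delta_1(\ii\omega_0)=M_1$ and $\Delta_1'(\ii\omega_0)=0$. For $\varepsilon>0$, set
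\begin{equation}\label{eq:blend}
\Delta=\Delta_0+\rho\,(\Delta_1-\Delta_0),\quad \rho(s)=\frac{2\varepsilon s}{s^2+2\varepsilon s+\omega_0^2}.
\end{equation}
We have $\rho(\ii\omega)=1/(1+\ii\xi)$, where $\xi=(\omega^2-\omega_0^2)/(2\varepsilon\omega)$. Hence $\Delta(\ii\omega_0)=M_1$, and $|\rho|^2+|1-\rho|^2=1$ on the imaginary axis.

Write $t=|\omega-\omega_0|$. The identity $\Delta-M_0-\rho E=(1-\rho)(\Delta_0-M_0)+\rho(\Delta_1-M_1)$ gives, for $t\leqslant1$,
\begin{equation}\label{eq:near}
\|\Delta(\ii\omega)-M_0-\rho E\|\leqslant C\,(|1-\rho|\,t+t^2).
\end{equation}
For $t\geqslant\delta>0$, the bound $|\rho|\leqslant1/|\xi|$ gives
\begin{equation}\label{eq:far}
\|\Delta(\ii\omega)-\Delta_0(\ii\omega)\|\leqslant C_\delta\,\varepsilon\,\omega/(1+\omega^2).
\end{equation}
Neither constant depends on $\varepsilon$.

The set $\{M_0+\lambda E:|\lambda|\leqslant1\}$ is a compact subset of $\K_{\omega_0}$. By openness and \eqref{eq:near}, there is $\delta>0$ such that $t\leqslant\delta$ implies $\omega\in J$ and $\Delta(\ii\omega)\in\K_\omega$, for every $\varepsilon$. Fix this $\delta$. By \eqref{eq:far} and the compactness of $J$, the remaining requirements hold for small $\varepsilon$.

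\subsection{Proof of Proposition~\ref{prop:count}}\label{pf:count}
\textbf{A separating form}: This step is the known passage from graphical to quadratic separation (cf.~\cite{Lestas,Phantom}). Fix $\omega\in[0,\infty]$ and its $\vartheta$. On pairs with $\|u\|^2+\|v\|^2=1$, consider the map
\[
(u,v)\mapsto\big(\re(e^{-\ii\vartheta}u\ct v),\ \|v\|^2\big).
\]
The unit spheres of the subspaces $\{(u,\Delta u)\}$ and $\{(-Gv,v)\}$ have compact convex images, by the Toeplitz-Hausdorff theorem. A common value would have $\|v\|<1$ and would give a common point of the two SRGs. So some affine function is positive on the first image and negative on the second. Multiplying its constant term by $\|u\|^2+\|v\|^2$ yields a Hermitian $\Pi\in\CC^{2\times2}$ with
\[
\left[\begin{smallmatrix}I\\ \Delta\end{smallmatrix}\right]\ct(\Pi\otimes I)\left[\begin{smallmatrix}I\\ \Delta\end{smallmatrix}\right]\succ0\succ
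\left[\begin{smallmatrix}-G\\ I\end{smallmatrix}\right]\ct(\Pi\otimes I)\left[\begin{smallmatrix}-G\\ I\end{smallmatrix}\right].
\]
At $-\omega$, use $\bar\Pi$. The inequalities are convex in $\Pi$ and persist at nearby frequencies. A partition of unity therefore gives a continuous $\Pi$ on the circle $\RR\cup\{\infty\}$.

Each $\Pi(\omega)$ has one positive and one negative eigenvalue. Unit eigenvectors can be chosen continuously around the circle, since a phase mismatch after one turn can be spread along it. Thus $\Pi=T\ct\mathrm{diag}(1,-1)\,T$ with $T$ continuous and invertible.

\textbf{Comparing determinants}: The two inequalities give a factorisation
\[
(T\otimes I)\begin{bmatrix}I&-G\\ \Delta&I\end{bmatrix}
=\begin{bmatrix}I&B\\A&I\end{bmatrix}\begin{bmatrix}Q_1&0\\0&Q_2\end{bmatrix}.
\]
Here $Q_1=t_{11}I+t_{12}\Delta$ and $Q_2=t_{22}I-t_{21}G$ are invertible, and $A,B$ are continuous with $\|A\|,\|B\|<1$. Hence
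\[
(\det T)^n\det(I+G\Delta)=\det(I-BA)\det Q_1\det Q_2.
\]
Apply the same computation to $G\otimes I$ and $I\otimes\Delta$. The factors become $I\otimes A$, $B\otimes I$, $I\otimes Q_1$, and $Q_2\otimes I$, so
\begin{multline*}
(\det T)^{n^2}\det(I+G\otimes\Delta)\\=\det(I-B\otimes A)(\det Q_1\det Q_2)^n.
\end{multline*}
All factors on the right are nonzero, and
\[
\frac{\det(I+G\Delta)^n}{\det(I+G\otimes\Delta)}=\frac{\det(I-BA)^n}{\det(I-B\otimes A)}.
\]
Scaling $A$ to zero shows that the last quotient has winding number zero. The argument principle completes the proof.

\subsection{Proofs of Theorems~\ref{thm:theta} and~\ref{thm:general}}\label{pf:main}
Let $\varXi$ be $\mathcal X_\theta$ or $\mathcal X$, and let $\K_\omega$ be the corresponding matrix set. It is connected by Lem.~\ref{lem:conn}. It contains $zI$ for each $z\in\X(\omega)$, and its members have their spectra in $\X(\omega)$. Put $p_\omega(z)=\det(I+zG(\ii\omega))$ and consider three conditions:
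\begin{itemize}
\item[(A)] $\det(I+G(\ii\omega)M)\ne0$ for all $\omega$ and $M\in\K_\omega$;
\item[(B)] $p_\omega$ has no zero in $\fil\X(\omega)$, for all $\omega$;
\item[(C)] each end class contains an uncertainty with a stable loop.
\end{itemize}
By \eqref{eq:mrn}, these are the conditions of Thm.~\ref{thm:general}.

For Thm.~\ref{thm:theta}, we check that \eqref{eq:main} is equivalent to (A) and (B) together. The set $\fil\X(\omega)$ is $\theta(\omega)$-symmetric, so \eqref{eq:main} implies both by \eqref{eq:basic}. Conversely, assume (A) and (B) and suppress $\omega$. Let $\Sigma=\{\zeta_\theta^+(-Gv,v):\|v\|=1\}$, with the value $\infty$ when $Gv=0$. This is a connected subset of the Riemann sphere, and it avoids $\X$ by \eqref{eq:mrn}. Taking $v$ to be an eigenvector of $G$ shows that $\Sigma$ contains $\infty$, a zero of $p$, or the mirror image of a zero. By (B), this point lies in the component of the complement of $\X$ that contains $\infty$. So does all of $\Sigma$, and \eqref{eq:main} follows by symmetry.

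It remains to show that RS is equivalent to (A), (B), and (C). Clearly RS implies (C).

\textbf{Necessity of (A)}: If (A) fails, then by \eqref{eq:mrn} both points $\zeta^\pm_\vartheta(-G(\ii\omega)v,v)$ lie in $\X(\omega)$ for some $\omega$, $v$, and $\vartheta$, where $\vartheta=\theta(\omega)$ in Thm.~\ref{thm:theta}. By openness this persists at nearby frequencies. So (A) fails at some $0<\omega_0<\infty$, for some $M\in\K_{\omega_0}$. Since $\varXi\ne\emptyset$, Prop.~\ref{prop:interp} gives $\Delta\in\varXi$ with $\Delta(\ii\omega_0)=M$. This loop is unstable.

\textbf{Necessity of (B)}: Assume (A), and let $p_{\omega_0}(\lambda)=0$ with $\lambda\in\fil\X(\omega_0)$. By (A), $\lambda\notin\X(\omega_0)$, so a simple closed polygon $\Gamma\subseteq\X(\omega_0)$ encloses $\lambda$. For nearby $\omega$, the polygon lies in $\X(\omega)$ and encloses a zero of $p_\omega$, by Rouch\'e's theorem. We may thus assume $0<\omega_0<\infty$.

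The Riemann map from the unit disc onto the inside of $\Gamma$ extends to a homeomorphism of the closures, by Carath\'eodory's theorem. It is therefore a uniform limit of polynomials. So some polynomial $f$ satisfies $f(\mathbb T)\subseteq\X(\omega_0)$ and takes the value $\lambda$ in the open unit disc. By Prop.~\ref{prop:interp}, choose $\Delta_0\in\varXi$ with $\Delta_0(\ii\omega_0)=f(-1)I$. Define
\begin{align*}
k_\varepsilon(s)&=f\Big(\frac{\varepsilon-(s-\ii\omega_0)}{\varepsilon+(s-\ii\omega_0)}\Big)-f(-1),\\
\Delta_\varepsilon(s)&=\Delta_0(s)+\big(k_\varepsilon(s)+\overline{k_\varepsilon(\bar s)}\big)I.
\end{align*}
Then $\Delta_\varepsilon\in\RH$. As $\varepsilon\downarrow0$, $k_\varepsilon\to0$ uniformly on the closed right half-plane outside any neighbourhood of $\ii\omega_0$.

The matrix $\Delta_\varepsilon(\ii\omega)$ differs from a point of the compact set $f(\mathbb T)I\subseteq\K_{\omega_0}$ by
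\[
\Delta_0(\ii\omega)-\Delta_0(\ii\omega_0)+\overline{k_\varepsilon(-\ii\omega)}\,I.
\]
So there is $\delta>0$ such that $\Delta_\varepsilon(\ii\omega)\in\K_\omega$ for $|\omega-\omega_0|\leqslant\delta$ and all small $\varepsilon$. On the rest of $[0,\infty]$, $\Delta_\varepsilon\to\Delta_0$ uniformly. Hence $\Delta_\varepsilon\in\varXi$ for small $\varepsilon$.

Finally, locally uniformly for $\re w>0$,
\[
\det(I+G\Delta_\varepsilon)(\ii\omega_0+\varepsilon w)\ \to\ p_{\omega_0}\Big(f\Big(\frac{1-w}{1+w}\Big)\Big).
\]
The limit has a zero. It is not identically zero, since $p_{\omega_0}\ne0$ on $f(\mathbb T)$. By Hurwitz's theorem, the loop with $\Delta_\varepsilon$ is unstable for small $\varepsilon$.

\textbf{Sufficiency}: Assume (A), (B), and (C). Let $\Delta\in\varXi$, and let $\Delta_0$ be a member of its end class with a stable loop. By (A) and \eqref{eq:mrn}, Prop.~\ref{prop:count} applies to both. It therefore suffices to show that
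\[
F=\frac{\det(I+G\otimes\Delta)}{\det(I+G\otimes\Delta_0)}
\]
has winding number zero along $\ii\RR\cup\{\infty\}$.

Let $\mu_j$ and $\mu_j^0$ be the eigenvalues of $\Delta(\ii\omega)$ and $\Delta_0(\ii\omega)$. Then $F(\ii\omega)=\prod_jp_\omega(\mu_j)/p_\omega(\mu_j^0)$. By (B), $p_\omega$ has a holomorphic logarithm $L_\omega$ on the simply connected domain $\fil\X(\omega)$. The number
\[
\Lambda(\omega)=\sum_{j=1}^nL_\omega(\mu_j)-\sum_{j=1}^nL_\omega(\mu_j^0)
\]
is a logarithm of $F(\ii\omega)$, and it does not depend on the choice of $L_\omega$.

To see that $\Lambda$ is continuous at $\omega_1$, join each $\mu_j^0(\omega_1)$ to $\mu_j(\omega_1)$ by a path in $\X(\omega_1)$. For $\omega$ near $\omega_1$, these paths and small discs about their endpoints lie in $\X(\omega)$. Extend the paths by short segments to the eigenvalues at $\omega$. Then $\Lambda(\omega)$ is the sum of the integrals of $p_\omega'/p_\omega$ along the extended paths, which tends to $\Lambda(\omega_1)$.

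Now let $\omega\in\{0,\infty\}$. The polynomial $p_\omega$ is real, so $h(z)=\overline{L_\omega(\bar z)}-L_\omega(z)$ takes values in $2\pi\ii\mathbb Z$. It is thus constant on each component of $\mathbf W_\omega$. Both spectra are closed under conjugation, which gives
\[
\overline{\Lambda(\omega)}-\Lambda(\omega)=\sum_jh(\mu_j)-\sum_jh(\mu_j^0).
\]
The right-hand side vanishes because the end classes agree. So $\Lambda(0)$ and $\Lambda(\infty)$ are real. Setting $\Lambda(-\omega)=\overline{\Lambda(\omega)}$ gives a continuous logarithm of $F$ on the whole circle, and the winding number is zero.

\subsection{Proof of Theorem~\ref{thm:index}}\label{pf:index}
Let $\sigma(s)=(1-s)/(1+s)$, so that $\sigma(\ii\omega)=e^{-2\ii\arctan\omega}$. Sine polynomials are dense among the continuous real functions on $[0,\pi]$ that vanish at both ends. Hence any continuous phase correction that vanishes at $\omega=0$ and $\omega=\infty$ is uniformly approximated by the phase of $e^{h(\sigma)}$, for real polynomials $h$.

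\textbf{Item 1)}: We have $\beta(0)<(a+1)\pi$ and $\alpha(\infty)>(b-1)\pi$. So there is a continuous $\phi$ on $[0,\infty]$ with
\[
-\pi-\alpha<\phi<\pi-\beta,\quad\phi(0)>-a\pi,\quad\phi(\infty)<-b\pi.
\]
Define $p,q>0$ by $\phi(0)=-a\pi+p\pi/2$ and $\phi(\infty)=-b\pi-q\pi/2$. With principal powers, let
\[
g(s)=(-1)^a\,\sigma^{-\kappa}\,s^p(1+s)^{-p-q}\,e^{h(\sigma)}.
\]
Without the last factor, the phase of $g$ is $\phi(0)+(2\kappa-p-q)\arctan\omega$, which runs from $\phi(0)$ to $\phi(\infty)$. We can therefore choose $h$ so that the phase of $g(\ii\omega)$ lies in $(-\pi-\alpha,\pi-\beta)$ for $0<\omega<\infty$. The function $g$ is holomorphic in the open right half-plane and continuous on its closure, including $\infty$. It satisfies $g(\bar s)=\overline{g(s)}$, and $g(0)=g(1)=g(\infty)=0$ because $p,q>0>\kappa$.

Let $\Delta\in\mathcal S$. By the choice of phase, $g\Delta$ has no negative real eigenvalue on $\ii\RR\cup\{\infty\}$. So $\det(I+\tau g\Delta)\ne0$ there for all $\tau\geqslant0$. By homotopy from $\tau=0$ and the argument principle, the same holds in the right half-plane. Thus $g\Delta$ has no negative real eigenvalue there either.

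Near $s=1$, the eigenvalues of $g\Delta$ are holomorphic functions of $t$, where $s=1+t^m$ for some integer $m$ (Puiseux's theorem). They vanish at $t=0$ and omit all negative values. By the open mapping theorem they vanish identically. Hence $\Delta(s)$ is nilpotent near $s=1$, and so everywhere.

It remains to exclude nilpotent values $M\ne0$. Choose $u$ with $w=Mu\ne0$ and $Mw=0$, and put $y=w-\eta e^{\ii\theta}u$. Then $My=-\eta e^{\ii\theta}w$. As $\eta\downarrow0$, the arguments of the nonzero points $\zeta^\pm_\theta(y,My)$ tend to $\theta+\pi$ modulo $2\pi$. These points leave the sector, since $\beta-\alpha<2\pi$. Therefore $\Delta=0$.

\textbf{Item 2)}: Choose a continuous $\phi$ with $\alpha<\phi<\beta$, $\phi(0)=a\pi$, and $\phi(\infty)=b\pi$. The phase of $(-1)^a\sigma^\kappa$ runs from $a\pi$ to $b\pi$. For suitable $h$ and small $c>0$, the function $d=c(-1)^a\sigma^\kappa e^{h(\sigma)}$ thus satisfies $d(\ii\omega)\in\Sec^\circ(\omega)$ on $[0,\infty]$. This persists when the exponential is replaced by a Taylor polynomial of high degree, and then $dI\in\mathcal S^\circ$.

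So $\Sec^\circ$ is a $\theta$-symmetric domain family with a nonempty uncertainty set. For $\mathcal S^\circ$, necessity follows from Thm.~\ref{thm:theta}, and sufficiency from \eqref{eq:basic} and \eqref{eq:scale}. The claim for $\mathcal S$ is Thm.~\ref{thm:star}.

\subsection{Proof of Theorem~\ref{thm:const}}\label{pf:const}
Let $\K=\K_\theta(\Sec)$, a closed set with complement $\K^{\mathsf c}$. We prove the following claim.

\emph{If $0<\omega_0<\infty$, $P$ is an orthogonal projection, and $z\in\Sec$ is neither $0$ nor a corner, then some $\Delta\in\mathcal S$ has $\Delta(\ii\omega_0)=M_\theta(z,P)$.}

\textbf{Interior points}: First, $\|M-dI\|\leqslant r$ and $\mathbf D_r(d)\subseteq\Sec$ imply $M\in\K$. To see this, rotate to $\theta=0$, take a unit vector $u$, and write $u\ct Mu=x+\ii y$. Then
\[
\|(M-dI)u\|^2=\nu-2\re\big(\bar d(x+\ii y)\big)+|d|^2.
\]
The right-hand side is affine in $y$, and $|y|\leqslant\sqrt{\nu-x^2}$. At the two extreme values of $y$ it equals $|\zeta^\pm-d|^2$. So one of the points $\zeta^\pm$ lies in $\Sec$, and by symmetry both do.

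Let $k\pi\in[\alpha,\beta]$ and put $d(s)=(-1)^kc_0(s+1+\eta)/(s+1)$. Here $c_0>0$ and $|\eta|$ are small, with $\eta>0$ if $k\pi=\beta$ and $\eta<0$ otherwise. The phase of $d(\ii\omega)$ is $k\pi-\arctan\frac{\eta\omega}{1+\eta+\omega^2}$. By the previous paragraph, $\Delta_0=dI$ satisfies
\begin{equation}\label{eq:margin}
\dist(\Delta_0(\ii\omega),\K^{\mathsf c})\geqslant\frac{c_1\,\omega}{1+\omega^2},\qquad0<\omega<\infty,
\end{equation}
for some $c_1>0$. Apply Prop.~\ref{prop:interp} with $J=[\omega_0/2,2\omega_0]$, the set $\K_\theta(\Sec^\circ)$, and tolerance $c_1/2$. It shows that each matrix in $\K_\theta(\Sec^\circ)$ is the value at $\ii\omega_0$ of a system satisfying \eqref{eq:margin} with a smaller $c_1$. Such a system belongs to $\mathcal S$, since $\K$ is closed. This proves the claim for $z\in\Sec^\circ$.

\textbf{Boundary points}: The point $z$ lies on the boundary of a disc $\mathbf D_r(c)\subseteq\Sec$, $r>0$, which is either centred on the $\theta$-axis or disjoint from it. Put $M_0=M_\theta(c,P)$, $M_1=M_\theta(z,P)$, and $E=M_1-M_0$. We show that, for some $c_2>0$,
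\begin{equation}\label{eq:disc}
\dist(M_0+\lambda E,\K^{\mathsf c})\geqslant c_2(1-|\lambda|^2),\qquad|\lambda|\leqslant1.
\end{equation}

Rotate to $\theta=0$. After exchanging $(z,c,P)$ with $(\bar z,\bar c,I-P)$ if necessary, we have $\im c\geqslant0$. In DW coordinates, $|\zeta^+-c|^2$ equals
\[
q(x,\nu)=\nu-2x\re c-2\sqrt{\nu-x^2}\,\im c+|c|^2.
\]
This function is convex. It is Lipschitz near the compact set $\{q\leqslant r^2\}$, because either $\im c=0$ or $\nu>x^2$ on that set. The normal matrix $M_0+\lambda E$ has its eigenvalues among $c+\lambda(z-c)$ and the conjugate of $c+\bar\lambda(z-c)$. At both, $q=|\lambda|^2r^2$. By convexity, $q\leqslant|\lambda|^2r^2$ on the whole SRG. The DW coordinates of $(u,Mu)$ are locally Lipschitz in $M$, uniformly in $u$, and $q\leqslant r^2$ implies $\zeta^\pm\in\Sec$. This proves \eqref{eq:disc}.

Choose $\Delta_0$ satisfying \eqref{eq:margin} with $\Delta_0(\ii\omega_0)=M_0$, and define $\Delta$ by \eqref{eq:blend}. Let $t=|\omega-\omega_0|\leqslant\delta$ and $\varepsilon\leqslant\delta\leqslant\min\{1,\omega_0/2\}$. Since $|\xi|\geqslant t/(2\varepsilon)$,
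\[
1-|\rho|^2=|1-\rho|^2\geqslant\frac{t^2}{t^2+4\varepsilon^2}\geqslant\frac{t^2}{5\delta^2}.
\]
The right-hand side of \eqref{eq:near} is therefore at most $8C\delta(1-|\rho|^2)$. Fix $\delta$ with $8C\delta<c_2$. Then \eqref{eq:disc} gives $\Delta(\ii\omega)\in\K$ for $0<t\leqslant\delta$, while $\Delta(\ii\omega_0)=M_1\in\K$. For $t\geqslant\delta$ and small $\varepsilon$, membership follows from \eqref{eq:far}, \eqref{eq:margin}, and the closedness of $\K$. The claim is proved.

\textbf{Conclusion}: By the claim and Lem.~\ref{lem:sing}, RS implies that for $0<\omega<\infty$ the intersection in \eqref{eq:conj} contains at most the corners. For a cone it is empty. Every real $M\in\K$ is a constant member of $\mathcal S$, so the end conditions in item 1) are necessary too. Conversely, $\Delta(0)$ and $\Delta(\infty)$ are real and $\tau\mathcal S\subseteq\mathcal S$ for $\tau\in[0,1]$. Hence the conditions in item 1) imply \eqref{eq:scale}.

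For the equivalence in item 2), sufficiency is the compactness argument in the proof of Thm.~\ref{thm:star}. If \eqref{eq:conj} fails at $(\omega_*,z)$, take $P$ from Lem.~\ref{lem:sing}. Apply the claim to points $z_k\in\Sec^\circ$ and frequencies $0<\omega_k<\infty$ with $(\omega_k,z_k)\to(\omega_*,z)$. The resulting return differences at $\ii\omega_k$ tend to a singular matrix, so uniform RS fails.

\begin{thebibliography}{99}
\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{TBL} A. L. Tits, V. Balakrishnan, and L. Lee, ``Robustness under bounded uncertainty with phase information,'' \emph{IEEE Trans. Autom. Control}, vol. 44, no. 1, 1999.
\bibitem{LZQ} J. Liang, D. Zhao, and L. Qiu, ``Feedback stability under mixed gain and phase uncertainty,'' arXiv:2404.05609, 2024.
\bibitem{Ringh} A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong, ``Gain-type and phase-type multipliers for feedback robustness,'' \emph{IEEE Trans. Autom. Control}, vol. 71, no. 1, 2026.
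\bibitem{RHY} E. K. Ryu, R. Hannah, and W. Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol. 194, 2022.
\bibitem{CFS} T. Chaffey, F. Forni, and R. Sepulchre, ``Graphical nonlinear system analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 10, 2023.
\bibitem{Pates} R. Pates, ``The scaled relative graph of a linear operator,'' arXiv:2106.05650, 2021.
\bibitem{CCS} C. Chen, T. Chaffey, and R. Sepulchre, ``Graphical dominance analysis for linear systems: A frequency-domain approach,'' arXiv:2504.14394, 2025.
\bibitem{Phantom} D. Zhang, X. Yang, A. Ringh, and L. Qiu, ``The phantom of Davis-Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems,'' arXiv:2507.19918, 2025.
\bibitem{ZZBC} D. Zhang, D. Zhao, P. Braun, and J. Chen, ``Symmetry is almost all you need: Robust stability with uncertainty induced by symmetric SRG regions,'' arXiv:2604.12960, 2026.
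\bibitem{YCQ} X. Yang, W. Chen, and L. Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591, 2026.
\bibitem{Newman} M. H. A. Newman, \emph{Elements of the Topology of Plane Sets of Points}, 2nd ed. Cambridge Univ. Press, 1951.
\bibitem{KK} S. Z. Khong and C.-Y. Kao, ``Converse theorems for integral quadratic constraints,'' arXiv:1905.10600, 2019.
\bibitem{Glob} J. Globevnik, ``Analytic extensions of vector-valued functions,'' \emph{Pacific J. Math.}, vol. 63, 1976.
\bibitem{KTD} J. P. J. Krebbekx, R. T\'oth, and A. Das, ``Scaled relative graph analysis of Lur'e systems and the generalized circle criterion,'' arXiv:2411.18318, 2024.
\bibitem{Lestas} I. Lestas, ``Large scale heterogeneous networks, the Davis-Wielandt shell, and graph separation,'' \emph{SIAM J. Control Optim.}, vol. 50, no. 4, 2012.
\end{thebibliography}
\end{document}
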